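# Finite-Sample FDR Control for Greedy Aggregation without Per-Site Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A center must select discoveries among $m$ p-values stored at $N$ sites, with false discovery rate (FDR) at most $\alpha$, from $O(\sqrt m)$ interval counts. Budgeted BONuS-GA (Pournaderi, 2026) does this at every $m$, but it commits each site to a share of $\alpha$ and charges each site an offset. Whether the sites can pool their slack under a single offset was left open. We propose *budget-free BONuS-GA*, which has no shares and one offset, and prove $\mathrm{FDR}\le\alpha$ under the same assumption and with the same messages. When the sites' offsets differ by at most $\kappa$, it rejects every prefix of the greedy ranking whose $R$ p-values pass the pooled test with margin $8\sqrt{\kappa\alpha R}$. We show that no FDR-controlling procedure, even a centralized one, can reduce this margin by more than a constant factor. In particular, the uncorrected scalar-sum rule does not control the FDR. Per-site budgets can lose all power at a margin of order $m^{3/4}$, whereas $O(\sqrt m)$ suffices for the new procedure.

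## 1 Introduction

### 1.1 The problem: sharing one error level among many sites

When tests are carried out at many sites, the error rate of interest is the FDR of all their discoveries together. This criterion permits a trade. A site whose discoveries are nearly all true leaves room for another site to report weaker ones. Making the trade requires an estimate of each site's false discoveries, and those estimates are computed from the data being tested.

### 1.2 Budgeted BONuS-GA and the question it leaves open

Greedy aggregation (Pournaderi and Xiang, 2023) ranks short p-value intervals across the network and rejects a prefix of the ranking. Pournaderi (2026), cited below as [P], obtains a finite-sample version by adding synthetic null p-values at each site. The synthetic counts give an estimate $W_i$ of site $i$'s false discoveries. A prefix containing $R$ real p-values is accepted if $W_i\le\alpha_iR$ at every site it touches. The main result, [P, Theorem 4], gives $\mathrm{FDR}\le\alpha$ when $\sum_i\alpha_i\le\alpha$ and the shares $\alpha_i$ are set without knowing which p-values are real.

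One site that exceeds its share therefore blocks the prefix, however much the other sites have left unused. The natural alternative is the *scalar-sum rule*, which compares the sum of the estimates, with one offset, to $\alpha R$. In the small-hub experiment of [P] its power is $0.787$, against $0.528$ with budgets. Section 7 of [P] asks for a finite-sample bound for this rule, or for a scheme that provably recovers the pooled slack. It also asks whether the offsets can be reduced.

### 1.3 Contributions

1. **FDR control without budgets (Section 3).** Theorem 3 gives $\mathrm{FDR}\le\alpha$ for a pooled rule that pays only the largest of the sites' offsets. The assumption, the permitted synthetic allocations and the messages are those of [P]. A grouped form contains [P, Theorem 4] as a special case (Remark 5).
2. **Recovery of the pooled slack (Section 3).** Theorem 4 compares the procedure, on each data set, with the budgeted rule run with the best shares *in hindsight*. The price is either a margin of order $\sqrt R$ or a probability of order $1/\sqrt R$ of making no rejections.
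3. **A matching lower bound (Section 4).** Theorem 8 shows that every valid procedure pays one of these two prices. It also shows that the scalar-sum rule is invalid at every $\alpha$, already with two sites and the default $\lambda$, synthetic multiplier and bandwidth of [P].
4. **The cost of budgets (Section 4).** Proposition 9 gives a network on which the new procedure has power tending to one, while the budgeted procedure has power tending to zero for every permitted share rule.

| Rule | Shares | Offsets | $\mathrm{FDR}\le\alpha$ | Slack $\alpha R-\sum_iW_i$ needed |
|---|---|---|---|---|
| Budgeted [P] | masked | one per active site | yes | order $m^{3/4}$ can be too little |
| Scalar-sum | none | one | no (Thm. 8) | at most its offset |
| Budget-free | none | one | yes (Thm. 3) | $8\sqrt{\kappa\alpha R}$ is enough |
| Any valid procedure | | | yes | $\delta\sqrt{\kappa\alpha R}$ is too little for small $\delta$ |

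**What is borrowed and what is new.** The grid, ranking and per-site estimates come from [P], which builds on BONuS (Yang et al., 2021) and knockoffs (Barber and Candès, 2015). Our swap of two labels is a leave-one-out argument in the style of Barber, Candès and Samworth (2020). The final coin flip is an all-or-nothing form of the random pruning of Fithian and Lei (2022) and Jin and Candès (2023). Perturbing a threshold to stabilize it is familiar from differential privacy (Dwork and Roth, 2014). The new parts are the single-offset calibration across sites, the scale-by-scale margin that makes pruning unnecessary (Lemma 10), and the two results of Section 4.

### 1.4 Related work

Mirror methods such as AdaPT (Lei and Fithian, 2018) can use the site as a covariate and need only one offset. They rely on known, common odds that a null is a candidate discovery rather than a decoy. Deng and Fu (2025) treat competition tests with a symmetry parameter for each group. In BONuS-GA the odds are unknown, differ between sites, and are estimated from tail counts. For group-wise estimates of null proportions, Li and Barber (2019) bound the FDR by $\alpha$ plus a term of order $\sqrt{N/m}$. Ignatiadis, Wang and Ramdas (2026) obtain exact control for weighted Benjamini–Hochberg (BH) procedures with leave-one-out estimates, which reject small p-values rather than masked unions of intervals.

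Heterogeneity is known to break the usual FDR argument. Barber and Samworth (2025) show this for compound p-values. Closest to our negative result, Lim (2026) shows that BH on weighted conformal p-values can exceed its level by an amount of square-root order. Lim also bounds that FDR through a ratio of two rejection counts, much like the ratio in our coin flip. Those lower bounds concern BH itself. Theorem 8 applies to every procedure that makes as many rejections as the pooled rule.

## 2 Observations, assumptions, and error criterion

Site $i\in\{1,\dots,N\}$ stores $m^{(i)}$ p-values, and $m=\sum_im^{(i)}$. For a rejection set $\widehat{\mathcal R}$ and null set $\mathcal H_0$, let $\mathrm{FDP}=|\widehat{\mathcal R}\cap\mathcal H_0|/(|\widehat{\mathcal R}|\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. Power is the expected fraction of non-nulls rejected. Throughout, $\alpha\in(0,1)$.

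**Assumption 1 (Fixed design, as in [P]).** The site sizes and $\mathcal H_0$ are non-random. The null p-values are i.i.d. uniform on $[0,1]$ and independent of the non-null p-values. The joint law of the latter is unrestricted.

### 2.1 Greedy aggregation with synthetic p-values

Site $i$ generates $\widetilde m^{(i)}$ independent uniform *synthetic* p-values, with the numbers $\widetilde m^{(i)}$ chosen independently of the data. Put $\widetilde m=\sum_i\widetilde m^{(i)}$. A site's *pooled sample* is the multiset of its real and synthetic values, without labels. Fix $\lambda\in(0,1)$, and let $A_i$ and $\widetilde A_i$ count the real and the synthetic values of site $i$ in the tail $(\lambda,1]$.

A *masked ranking* is an ordered list of candidate intervals in $(0,\lambda]$, each belonging to a site and disjoint within a site, that is a function of the pooled samples. The *standard ranking* of [P] with bandwidth $\varepsilon$ takes the intervals $((j-1)L_i,jL_i]\subseteq(0,\lambda]$, where
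$$
L_i=\frac{\varepsilon\,(m+\widetilde m)}{\min\{m^{(i)}+\widetilde m^{(i)},\ (1+A_i+\widetilde A_i)/(1-\lambda)\}},\tag{1}
$$
and sorts them by decreasing pooled count.

*Prefix $M$* consists of the first $M$ intervals, $1\le M\le M_{\max}$. It contains $R(M)$ real p-values in total and $S_i(M)$ synthetic p-values of site $i$. The sites owning one of its intervals are *active* and form the set $\mathcal N(M)$. Define
$$
W_i(M)=\frac{A_i+1}{\widetilde A_i}\,\bigl(S_i(M)+1\bigr),\qquad W(M)=\sum_{i\in\mathcal N(M)}W_i(M),
$$
with $W_i=\infty$ if $\widetilde A_i=0$. The budgeted rule rejects the largest prefix with $W_i(M)\le\alpha_i(R(M)\vee1)$ at all active sites. Its shares must be *masked*, meaning functions of the pooled samples.

A prefix with $R(M)\ge1$ passes this test for *some* shares, chosen after seeing everything, if and only if
$$
W(M)\le\alpha R(M).\tag{2}
$$
Condition (2) is our benchmark.

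## 3 Budget-free BONuS-GA

### 3.1 Idea

The offsets in $W_i$ correspond to one operation: exchanging the labels of a real null in the prefix and a synthetic value in the tail of the same site. A leave-one-out proof performs one such exchange at a time, so it needs the offset of only one site at a time.

The difficulty is that exchanges at different sites change the estimate by different amounts. They can then lead to different stopping points, and the sites' fractions of the estimate at different stopping points need not sum to one. A random margin makes such disagreement rare and pays for it. A coin flip covers any disagreement that the margin was not sized for.

### 3.2 The procedure

Define the offset-free estimate and the offset of site $i$ by
$$
T(M)=\sum_i\frac{A_iS_i(M)}{\widetilde A_i+1},\qquad
\Delta_i(M)=W_i(M)-\frac{A_iS_i(M)}{\widetilde A_i+1}
=\frac{A_i+1}{\widetilde A_i}+\frac{S_i(M)}{\widetilde A_i}\Bigl(1+\frac{A_i}{\widetilde A_i+1}\Bigr).\tag{3}
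$$
Put
$$
T^+(M)=T(M)+\max_{i\in\mathcal N(M)}\Delta_i(M),\qquad T^-(M)=T(M)+\min_{i\in\mathcal N(M)}\Delta_i(M).
$$
Since $W(M)=T(M)+\sum_{i\in\mathcal N(M)}\Delta_i(M)$, we always have $T^+(M)\le W(M)$. The *spread* of the offsets is $\omega=\max_M\{T^+(M)-T^-(M)\}$, taken to be $\infty$ if some $T^+(M)$ is infinite.

**Algorithm 2 (Budget-free BONuS-GA).** *Inputs:* the level $\alpha$, a tolerance $\kappa\in[0,\infty)$, and a nondecreasing function $\psi$ with $\psi(r)\ge r$ (by default $\psi(r)=r$). Both $\kappa$ and $\psi$ may depend on the pooled samples.

1. **Upload and ranking.** Form a masked ranking and collect the counts of Section 2.1.
2. **Margin.** The center draws independent uniforms $U_0,U_1,\dots$ on $[0,1]$ and sets
$$
h(r)=4(1+U_j)\sqrt{\kappa\alpha2^j}\qquad\text{for }2^j\le r<2^{j+1}.\tag{4}
$$
For $R(M)\ge1$, the allowance is $a(M)=\alpha\,\psi(R(M))-h(\psi(R(M)))$.
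3. **Acceptance.** Among the indices with $R(M)\ge1$, and with $\max\emptyset=0$, let
$$
\widehat M=\max\{M:T^+(M)\le a(M)\},\qquad M^\circ=\max\{M:T^-(M)+\kappa\le a(M)\}.
$$
4. **Output.** If $\widehat M\ge1$, reject the real p-values in prefix $\widehat M$ with probability
$$
p=\frac{R(\widehat M)}{\psi\bigl(R(\widehat M\vee M^\circ)\bigr)}.
$$
Otherwise reject nothing.

### 3.3 Main result

**Theorem 3 (FDR control without budgets).** *Under Assumption 1, Algorithm 2 has $\mathrm{FDR}\le\alpha$. This holds for all $m$, $N$ and $\lambda$, all data-independent synthetic allocations, all masked rankings, and all permitted $\kappa$ and $\psi$.*

The next theorem describes what is rejected. Because $T^+\le W$, its guarantees apply in particular to the benchmark (2).

**Theorem 4 (Recovery of the pooled slack).** *Fix the real and synthetic p-values and the ranking. Probabilities refer to the center's randomization, and prefixes are assumed to have $R(M)\ge1$.*

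*(a) Sure recovery. Let $\psi(r)=r$ and $\omega\le\kappa$. With probability one, the output contains every prefix satisfying*
$$
T^+(M)+8\sqrt{\kappa\alpha R(M)}\le\alpha R(M).
$$

*(b) Recovery without a margin. Let $\psi(r)=(\sqrt r+8\sqrt{\kappa/\alpha})^2$ and $\omega\le\kappa$. Every prefix with $T^+(M)\le\alpha R(M)$ is contained in the output with probability at least $1-16\sqrt{\kappa/(\alpha R(M))}$. This covers the budgeted rejection set for every choice of shares, masked or not.*

*(c) No tuning. Let $\kappa=0$ and $\psi(r)=r$. Then prefix $\widehat M$ contains the budgeted rejection set for every choice of shares. If it holds $r_0\ge1$ real p-values at level $\alpha_0$, then the probability $p=p(\alpha)$ of Step 4 satisfies*
$$
\int_{\alpha_0}^1\bigl(1-p(\alpha)\bigr)\,d\alpha\le\frac{\omega}{r_0}.
$$

Both theorems are proved in Appendix A. None of the bounds involves $N$.

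**Why it works.** Take a rejected real null and swap its label with that of a synthetic tail value at the same site. The new labeling is as likely as the old one. Its offset-free estimate is the old $T+\Delta_i$, which lies between the old $T^-$ and $T^+$. The swap thus turns the FDR into a weighted sum over synthetic values, whose weights add up to $T$. If all swaps leading to a given labeling stopped at the same prefix, this sum would be at most $\alpha$.

Among prefixes of size about $r$, the random margin limits the expected cost of disagreement to order $\sqrt{\kappa\alpha/r}$. These costs decay geometrically over dyadic scales. The margin at the scale where the procedure stops therefore pays for that scale and all larger ones.

### 3.4 A worked realization

The following counts are illustrative. There are two sites and four intervals, with $A_i=99$, $\widetilde A_i=100$, $\alpha=0.2$ and $\kappa=0$.

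| $M$ | site | real | synthetic | $\alpha R(M)$ | $W(M)$ | $T^-(M)$ | $T^+(M)$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 60 | 4 | 12 | 5 | 5.00 | 5.00 |
| 2 | 2 | 40 | 6 | 20 | 12 | 10.88 | 10.92 |
| 3 | 1 | 25 | 14 | 25 | 26 | 24.64 | 24.88 |
| 4 | 2 | 15 | 16 | 28 | 42 | 40.56 | 40.64 |

Condition (2) fails for $M\ge3$, so no shares give the budgeted rule more than $100$ rejections. Algorithm 2 has $\widehat M=M^\circ=3$ and makes $125$ rejections with probability one.

### 3.5 Communication

Steps 2–4 use only the counts that [P] already uploads, and the center still returns a prefix. With the standard ranking and $\varepsilon\asymp m^{-1/2}$, the cost remains $O((N+\sqrt m)\log m)$ bits in two rounds.

### 3.6 Remarks and variants

**Remark 5 (The budgeted theorem as a special case).** Partition the sites into groups with masked shares $\alpha_g$ summing to at most $\alpha$. Give each group its own $T_g^\pm$, tolerance $\kappa_g$, independent uniforms and allowance $a_g$, the last computed at level $\alpha_g$ from the network-wide $R(M)$.

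Let $\widehat M$ be the last index at which all active groups satisfy $T^+_g\le a_g$. Let $M^\circ$ be the last index at which some active group satisfies $T_g^-+\kappa_g\le a_g$ and all other active groups satisfy their original conditions. Step 4 then gives $\mathrm{FDR}\le\alpha$ (Appendix A.2). For singleton groups with $\kappa_g=0$ and $\psi(r)=r$, we have $T_i^\pm=W_i$ and $p=1$. This is [P, Theorem 4].

**Remark 6 (Unknown null laws).** The proof of Theorem 3 uses only that the joint law is invariant under permutations of the null and synthetic values within each site. It therefore covers sites with different unknown null distributions that calibrate against their own negative controls.

**Remark 7 (A constant tolerance suffices).** Take the standard ranking and $\widetilde m^{(i)}=\lceil cm^{(i)}\rceil$ with $c>0$. If $\widetilde A_i\ge(1-\lambda)\widetilde m^{(i)}/2$, then (3) gives
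$$
\Delta_i\le\kappa_0:=(2+8/c)/(1-\lambda)^2.
$$
By (1), at most $1/\varepsilon$ sites own a candidate, and each has $\widetilde m^{(i)}\ge c\varepsilon m/(1+c)$. Chernoff's bound yields
$$
\mathbb P(\omega>\kappa_0)\le\varepsilon^{-1}\exp\{-(1-\lambda)c\,\varepsilon m/(8+8c)\},
$$
which is exponentially small in $\sqrt m$ when $\varepsilon\asymp m^{-1/2}$. A tolerance that is too small can cost power, but never validity.

## 4 Why the scalar-sum rule fails, and what budgets cost

### 4.1 No valid procedure does substantially better

Consider any randomized procedure with access to all real and synthetic p-values. Say that it has *$(\kappa,\delta)$-recovery* if, whenever $\omega\le\kappa$, $R(M)\ge1$ and
$$
W(M)+\delta\sqrt{\kappa\alpha R(M)}\le\alpha R(M),
$$
it makes at least $R(M)$ rejections with conditional probability at least $1-\delta\sqrt{\kappa/(\alpha R(M))}$.

This is a weak requirement. It allows both prices in Theorem 4 at once, and it does not say which hypotheses must be rejected. By Theorem 4(a), Algorithm 2 has $(\kappa,8)$-recovery for every $\kappa$.

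**Theorem 8 (Lower bound).** *For each $\lambda\in(0,1)$ there is $\delta>0$, which can be taken to be one absolute constant for all $\lambda\ge\frac12$, with the following property. Fix $\alpha\in(0,1)$ and $c,\varepsilon_0>0$. Use $\widetilde m^{(i)}=\lceil cm^{(i)}\rceil$ and the standard ranking with $\varepsilon=\varepsilon_0m^{-1/2}$. Put*
$$
\pi=\frac{\alpha}{\lambda+\alpha(1-\lambda)},\qquad\kappa=\Bigl(1+\frac\pi c\Bigr)\frac{\lambda}{1-\lambda}.
$$
*For all large $n$, every procedure with $(\kappa,\delta)$-recovery has*
$$
\mathrm{FDR}\ge\alpha\bigl(1+\delta\sqrt{\kappa/m}\bigr)
$$
*on some two-site design that satisfies Assumption 1 and has $m=2n+O(\sqrt n)$.*

*The same conclusion holds for the scalar-sum rule of [P, Remark 19], which rejects the largest prefix with $\sum_{i\in\mathcal N(M)}A_iS_i(M)/\widetilde A_i+b_m\le\alpha R(M)$, for any offset $b_m=o(\sqrt m)$.*

At $\lambda=\frac12$, the tolerance $\kappa$ takes every value in $(1,\infty)$ as $c$ varies. The dependence on $\kappa$, $\alpha$ and $R$ in Theorem 4(a) and (b) is therefore optimal up to absolute constants in that range.

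The proof is in Appendix B. The mechanism is that the first site accumulates slack and the second site spends it. The second site gains more rejections when its null count is underestimated than it loses when the count is overestimated.

### 4.2 Budgets need a much larger margin

**Proposition 9.** *Fix $\alpha$, and let $\pi'=3\alpha/(1+2\alpha)$. Take $N=n$ sites, each with $n$ real and $n$ synthetic p-values, so that $m=n^2$. Let each site have $\lfloor\pi'n-\sqrt n\rfloor$ nulls, and let all non-null p-values equal $1/n$. Use the standard ranking with $\lambda=\frac12$ and $\varepsilon=(1+\pi')/(6\sqrt m)$. As $n\to\infty$:*

*(a) The slack $\alpha R(M_{\max})-W(M_{\max})$ is of order $m^{3/4}$ with probability tending to one. Algorithm 2, with any fixed $\kappa\ge0$ and $\psi(r)=r$, has power tending to $1$.*

*(b) Budgeted BONuS-GA has power tending to $0$ for every masked share rule, even if sites may first be dropped in a masked way.*

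The proof is in Appendix C. A budget must absorb each site's fluctuation separately, whereas the fluctuations largely cancel in the sum.

## 5 Discussion

The pooled slack can be recovered with exact FDR control and one offset, at a price whose order is now known. The plain scalar-sum rule does not achieve this. Three limitations remain.

**Constants.** The constant $8$ is large for small samples, and the $\delta$ produced by our proof is small. The version with $\kappa=0$ has no margin and is the natural candidate for small samples. We have not run simulations.

**Randomization.** Algorithm 2 uses randomness beyond the synthetic draw. Because of the margin or the coin, it can reject less than the budgeted rule on a given run. Theorem 8 rules out sure domination of the hindsight shares, but it does not address sure domination of one fixed share rule.

**Dependence.** Beyond the exchangeable case of Remark 6, we do not treat dependent null p-values.

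## Appendix A. Proofs of Theorems 3 and 4

### A.1 The random margin

**Lemma 10.** *Fix numbers $0=t_0\le t_1\le\dots\le t_K$ and $1\le r_1\le\dots\le r_K$, and a set $\mathcal I\subseteq\{1,\dots,K\}$. Let $h$ be as in (4). Call $M\in\mathcal I$* possible *if $t_M+h(r_M)\le\alpha r_M$, and* certain *if $t_M+\kappa+h(r_M)\le\alpha r_M$.*

*Let $M_*$ be the largest certain index, or $0$ if there is none. Let $\nu(\ell)$ be the smallest possible index that is at least $\ell\vee M_*$, with $1/r_{\nu(\ell)}=0$ if there is none. Then*
$$
\Phi:=\sum_{\ell=1}^K\frac{t_\ell-t_{\ell-1}}{r_{\nu(\ell)}}\qquad\text{satisfies}\qquad\mathbb E\,\Phi\le\alpha .
$$

**Proof.** If $\kappa=0$, the possible and certain indices coincide. Then $\Phi=t_{M_*}/r_{M_*}\le\alpha$, or $\Phi=0$ if $M_*=0$.

Let $\kappa>0$, and put $g_j=4\sqrt{\kappa\alpha2^j}$ and $h_j=(1+U_j)g_j$. Say that $M$ has scale $j$ if $2^j\le r_M<2^{j+1}$. Let $j_0$ be the least $j\ge0$ with $g_j\le\alpha2^{j+1}$. Every possible index has scale at least $j_0$. Let $J$ be the scale of $M_*$, with $J=j_0$ if $M_*=0$.

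*Step 1: the terms $\ell\le M_*$.* For these terms $\nu(\ell)=M_*$. Their sum is $t_{M_*}/r_{M_*}$, which is at most
$$
\alpha-\frac{g_J}{2^{J+1}}=\alpha-\frac{8\kappa\alpha}{g_J}.\tag{5}
$$
If $M_*=0$ the sum is empty, and (5) is nonnegative by the choice of $j_0$.

*Step 2: the terms $\ell>M_*$.* Define
$$
F_j(u)=\max\{t_M:\ M\in\mathcal I\text{ has scale }j,\ t_M+u\le\alpha r_M\},
$$
with $\max\emptyset=0$. On $u\ge0$ this function is non-random and nonincreasing, with values in $[0,\alpha2^{j+1}]$.

Suppose $\ell>M_*$ and $\nu(\ell)$ has scale $j$. Then $j\ge J$, and $\ell$ is at most the last possible index of scale $j$. The increments $t_\ell-t_{\ell-1}$ of all such $\ell$ therefore total at most $F_j(h_j)-t_{M_*}$. Moreover $t_{M_*}\ge F_j(h_j+\kappa)$, because $M_*$ is the largest certain index. These terms thus contribute at most
$$
D_j=2^{-j}\{F_j(h_j)-F_j(h_j+\kappa)\}\ge0.
$$
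Since $h_j$ is uniform on $[g_j,2g_j]$,
$$
\mathbb E D_j=\frac{2^{-j}}{g_j}\Bigl(\int_{g_j}^{g_j+\kappa}F_j-\int_{2g_j}^{2g_j+\kappa}F_j\Bigr)\le\frac{2\kappa\alpha}{g_j}.
$$

*Step 3: summing over scales.* For $j\ge j_0$, the event $\{J\le j\}$ says that no index of scale above $j$ is certain. It depends only on $U_{j+1},U_{j+2},\dots$, so it is independent of $D_j$. Hence
$$
\mathbb E\sum_{j\ge J}D_j\le\mathbb E\sum_{j\ge J}\frac{2\kappa\alpha}{g_j}=(4+2\sqrt2)\,\mathbb E\,\frac{\kappa\alpha}{g_J}.
$$
Adding the expectation of (5) finishes the proof, because $4+2\sqrt2<8$. ∎

### A.2 Proof of Theorem 3

*(a) Conditioning.* Call the null and synthetic p-values *masked points*, and list those of each site in uniformly random order. Condition on the allocation, on these lists and on the non-null p-values. This fixes the ranking, $\kappa$ and $\psi$.

What remains random is the labeling $\sigma$, which says which masked points are real. By exchangeability, $\sigma$ is uniform over the labelings with the correct number of real points at each site. For a masked point $x$ in a candidate interval, let $\ell(x)$ be the rank of that interval.

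Averaging over the coin in Step 4, the conditional FDR is $\mathbb E_\sigma\sum_{x\text{ real}}\varphi(\sigma,x)$. The sum is over masked points in candidate intervals, and
$$
\varphi(\sigma,x)=\mathbb E_U\Bigl[\frac{\mathbf 1\{\ell(x)\le\widehat M\}}{\psi(R(\widehat M\vee M^\circ))}\Bigr],
$$
where the ratio is $0$ when its indicator vanishes. If $x$ is at site $i$ and $\widetilde A_i(\sigma)=0$, then $\varphi(\sigma,x)=0$.

*(b) One swap.* Let $x$ be real under $\sigma$, at site $i$, and let $y$ be a synthetic point in the tail of that site. Let $\sigma'$ be $\sigma$ with the labels of $x$ and $y$ exchanged. Then $A_i(\sigma')=A_i(\sigma)+1$ and $\widetilde A_i(\sigma')=\widetilde A_i(\sigma)-1$. For $M\ge\ell(x)$, the count $S_i(M)$ rises by one and $R(M)$ falls by one. Set
$$
t_M=T(M;\sigma'),\qquad r_M=\psi\bigl(R(M;\sigma')+1\bigr).
$$
These sequences are nondecreasing and depend on $\sigma'$ alone. By (3), for $M\ge\ell(x)$,
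$$
t_M=T(M;\sigma)+\Delta_i(M;\sigma)\in[T^-(M;\sigma),\,T^+(M;\sigma)],\qquad r_M=\psi(R(M;\sigma)).\tag{6}
$$

Use the notation of Lemma 10 for these sequences, with $\mathcal I$ the set of all indices. Suppose $\ell(x)\le\widehat M$, where $\widehat M$ and $M^\circ$ are computed under $\sigma$. By (6), $\widehat M$ is possible. There are two cases.

- If $M_*\le\widehat M$, then $\nu(\ell(x))\le\widehat M$.
- If $M_*>\widehat M$, then $\nu(\ell(x))=M_*$. By (6), $T^-(M_*;\sigma)+\kappa\le a(M_*;\sigma)$, so $M_*\le M^\circ$.

In both cases $r_{\nu(\ell(x))}\le\psi(R(\widehat M\vee M^\circ;\sigma))$. Therefore
$$
\varphi(\sigma,x)\le\mathbb E_U\bigl[1/r_{\nu(\ell(x))}\bigr],\tag{7}
$$
and the right side depends only on $\sigma'$ and $\ell(x)$.

*(c) Summing over swaps.* Divide each $\varphi(\sigma,x)$ equally among the $\widetilde A_i(\sigma)=\widetilde A_i(\sigma')+1$ choices of $y$. The map $(\sigma,x,y)\mapsto(\sigma',x,y)$ is injective, and all labelings are equally likely. Under $\sigma'$, the point $x$ is synthetic and $y$ is one of at most $A_i(\sigma')$ real masked points in the tail. By (7), the conditional FDR is at most
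$$
\mathbb E_{\sigma'}\mathbb E_U\sum_i\ \sum_{x\text{ synthetic at site }i}\frac{A_i(\sigma')}{\widetilde A_i(\sigma')+1}\cdot\frac1{r_{\nu(\ell(x))}}.
$$
The weights of the points with $\ell(x)=\ell$ add up to $t_\ell-t_{\ell-1}$. The double sum is thus $\Phi$, and Lemma 10 bounds its expectation by $\alpha$ for each $\sigma'$. ∎

*The grouped form in Remark 5.* A group with $\alpha_g=0$ never passes its condition, so it contributes nothing. For any other group $g$, condition also on the other groups' uniforms, sum only over $x$ in group $g$, and use that group's estimate for $t_M$.

A swap in group $g$ affects the other groups' conditions only through $R(M)$. Take $\mathcal I$ to be the set of indices at which those conditions hold with the count $R(M;\sigma')+1$. This set depends only on $\sigma'$, so (b) and (c) apply unchanged and bound the group's contribution by $\alpha_g$. Sum over $g$. ∎

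### A.3 Proof of Theorem 4

By (4), $h(r)\le8\sqrt{\kappa\alpha r}$. If $\omega\le\kappa$, then $T^+\le T^-+\kappa$, so $M^\circ\le\widehat M$.

(a) The hypothesis gives $T^+(M)\le a(M)$. Hence $\widehat M\ge M$ and $p=1$.

(b) For this $\psi$,
$$
\alpha\psi(r)-8\sqrt{\kappa\alpha\psi(r)}=\alpha\sqrt{r\psi(r)}\ge\alpha r,
$$
so again $\widehat M\ge M$. Moreover $p=(1+z)^{-2}\ge1-2z$, where $z=8\sqrt{\kappa/(\alpha R(\widehat M))}$. Finally, $R(\widehat M)\ge R(M)$.

(c) The first claim follows from (2) and $T^+\le W$. Write $\widehat r(\alpha)=R(\widehat M)$ and $r^\circ(\alpha)=R(M^\circ)$. Both are nondecreasing in $\alpha$, and $\widehat r\le r^\circ$.

If $r^\circ(\alpha)\ge z>0$, some $M$ has $R(M)\ge z$ and
$$
T^+(M)\le\alpha R(M)+\omega\le(\alpha+\omega/z)R(M).
$$
So $\widehat r(\alpha')\ge z$ for all $\alpha'\ge\alpha+\omega/z$. Consequently the set $\{\alpha:\widehat r(\alpha)<z\le r^\circ(\alpha)\}$ has length at most $\omega/z$. For $\alpha\ge\alpha_0$,
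$$
1-p(\alpha)\le\log\frac{r^\circ(\alpha)}{\widehat r(\alpha)}=\int_{r_0}^\infty\mathbf 1\{\widehat r(\alpha)<z\le r^\circ(\alpha)\}\,\frac{dz}z .
$$
Integrating over $\alpha$ gives at most $\int_{r_0}^\infty\omega z^{-2}\,dz=\omega/r_0$. ∎

## Appendix B. Proof of Theorem 8

We construct a prior on designs under which the posterior FDP has a lower bound that increases with the number of rejections. That number is in turn bounded below through a Gaussian last-passage time, which we study first.

### B.1 The limiting problem

**Lemma 11.** *Let $B$ be a standard Brownian motion and $\xi_1,\xi_2$ standard normals, all independent. For $0<\tau\le\tau_0$ and $\delta=d^{-3}$, put*
$$
Y(s)=d(1-s)+\tau B(s)+\xi_1\min(s,\tfrac14)+\xi_2(s-\tfrac14)_+,\qquad\widehat s=\sup\{s\in[0,\tfrac54):Y(s)>2\delta\}.
$$
*As $d\to\infty$, $\mathbb E[1/\widehat s\,]\le1-\frac1{8d^2}+O(d^{-3})$, with constants depending only on $\tau_0$.*

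**Proof.** For $s\ge\frac14$, the process $Y(s)-2\delta$ equals
$$
\widetilde Y(s)=a_0-a_1s+\tau B(s),\qquad a_0=d-2\delta+\tfrac14(\xi_1-\xi_2),\quad a_1=d-\xi_2 .
$$
Let $\widetilde s=\sup\{s\ge0:\widetilde Y(s)>0\}$. Let $G_0=\{|\xi_1|,|\xi_2|\le d/50\}$, and let $G$ be the part of $G_0$ on which $\tau|B(s)|\le d(1+s)/50$ for all $s\ge0$. Gaussian tails and the formula $\mathbb P(\exists s:B(s)>z(1+s))=e^{-2z^2}$ show that $\mathbb P(G^c)$ is exponentially small in $d^2$.

On $G$, for large $d$, we have $|\widetilde Y(s)/d-(1-s)|\le(1+s)/25$. Hence $\frac12<\widetilde s<\frac65$ and $\widehat s=\widetilde s$.

Given $(\xi_1,\xi_2)$ in $G_0$, the variable $1/\widetilde s$ is the first time $v$ at which $a_0v+\tau vB(1/v)$ exceeds $a_1$. Since $vB(1/v)$ is a Brownian motion, this time has mean $a_1/a_0$.

For $y\le\frac14$, we have $\mathbb P(\widehat s\le y)\le\mathbb P(Y(y)\le2\delta)\le e^{-1/(Cy)}$ with $C$ depending only on $\tau_0$. So $\mathbb E\,\widehat s^{\,-2}$ is bounded, and Cauchy–Schwarz gives $\mathbb E[1/\widehat s\,;G^c]=O(d^{-3})$.

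Finally, put $z=(\xi_1-\xi_2)/(4d)$. A Taylor expansion gives
$$
\mathbb E[a_1/a_0;G_0]=\mathbb E\bigl[(1-\xi_2/d)(1-z+z^2)\bigr]+O(d^{-3})=1-\frac1{4d^2}+\frac1{8d^2}+O(d^{-3}).\qquad∎
$$

Take $\tau_0^2=\max\{1,(1-\lambda)/\lambda\}$. By the lemma, we can fix $d\ge2$, depending only on $\tau_0$, such that $\delta=d^{-3}$ and $q=\mathbb E[1/\widehat s\,]$ satisfy
$$
d-(d+\delta)q-\delta\ge2\delta\qquad\text{for all }0<\tau\le\tau_0.\tag{8}
$$
This is the $\delta$ of the theorem. From here on $n\to\infty$, and constants may depend on all the fixed parameters.

### B.2 The construction

Put
$$
w=\frac\pi c,\quad\mu=n\pi\lambda,\quad\beta=\sqrt{\kappa/\mu},\quad\theta=\alpha(1+d\beta),\quad k=\lfloor d\beta\mu/\alpha\rfloor,\quad\eta=n^{-1/8}.
$$
Site 1 has $k\asymp\sqrt n$ *core* non-nulls with p-value $1/n$. In addition, each site $i\in\{1,2\}$ has $n$ independent hypotheses, each null with probability $\pi_i$, with marginal p-value density $f_i$.

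On the tail, $f_i=\pi_i$. On $(0,\lambda]$,
$$
f_1=\frac{\pi_1}\theta\text{ on }J_1=(0,\tfrac\lambda4],\qquad f_1=(1-\eta)\frac{\pi_1}\theta\text{ on }(\tfrac\lambda4,\lambda],\qquad f_2=\frac{\pi_2}\theta\text{ on }J_2=(0,\lambda].
$$
Normalization determines
$$
1/\pi_1=(1-\tfrac34\eta)\lambda/\theta+1-\lambda,\qquad1/\pi_2=\lambda/\theta+1-\lambda.
$$
Thus $\pi_i\to\pi<1$, $\pi_1-\pi_2\asymp\eta$, and $(1-\eta)\pi_1<\pi_2$.

For large $n$ we have $f_i\ge\pi_i$, so the model is realized with uniform nulls and non-null density $(f_i-\pi_i)/(1-\pi_i)$. Given the null set, Assumption 1 holds. It therefore suffices to bound from below the FDR averaged over the null set.

Given all real and synthetic p-values, a non-core hypothesis is null with probability $\pi_i/f_i\ge\theta$. So any set of $r$ rejections has posterior expected FDP at least
$$
\theta\Bigl(1-\frac{k}{r\vee k}\Bigr),\tag{9}
$$
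which is nondecreasing in $r$.

### B.3 The ranking and the spread

Let $\mathcal E$ be the following event. At both sites and for every interval $I$, the non-core real count and the synthetic count of $I$ are within $(1+\sqrt{n|I|})\log^2n$ of their means. Bernstein's inequality and a union bound over endpoints in $n^{-1}\mathbb Z$ give $\mathbb P(\mathcal E^c)=O(n^{-2})$.

On $\mathcal E$, formula (1) gives $L_i\asymp n^{-1/2}$. A candidate at site $i$ on which $f_i$ takes the constant value $f$ then has non-core pooled count
$$
\varepsilon(m+\widetilde m)\,\frac{f+c}{\pi_i+c}\,\bigl(1+O(n^{-1/4}\log^2n)\bigr).
$$
The function $z\mapsto(z/\theta+c)/(z+c)$ has a positive derivative bounded away from zero near $\pi$, and $\eta\gg n^{-1/4}\log^2n$. Together with $(1-\eta)\pi_1<\pi_2<\pi_1$, this determines the order of admission on $\mathcal E$:

1. the candidate containing the core;
2. the other candidates of site 1 inside $J_1$;
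3. all candidates of site 2;
4. the remaining candidates of site 1.

The only exception is the candidate $I_*$ of site 1 that straddles $\lambda/4$, which may come anywhere after the first.

Let $\lambda s_i$ be the total length admitted at site $i$. On $\mathcal E$, (3) gives $\Delta_i=w+\kappa s_i+o(1)$ uniformly in $M$. By the order above, $|s_1-s_2|\le\frac34+o(1)$ whenever both sites are active. So $\omega\le\kappa$ on $\mathcal E$ for large $n$. Also $\alpha R(M)\le4\mu$ for all $M$ on $\mathcal E$.

Define
$$
\widehat R=\max\{R(M):W(M)+2\delta\sqrt{\kappa\mu}\le\alpha R(M)\},\qquad Q=\frac{\mu}{\alpha(\widehat R\vee k)},
$$
with $\max\emptyset=0$. On $\mathcal E\cap\{\widehat R>k\}$, a procedure with $(\kappa,\delta)$-recovery makes at least $\widehat R$ rejections with conditional probability at least $1-\delta\beta\sqrt Q$. The scalar-sum rule does so surely, because its estimate is at most $W(M)+o(\sqrt n)$.

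Now $k/(\widehat R\vee k)\le d\beta Q$ and $\sqrt Q\le1+Q$. By (9), the conditional expected FDP on $\mathcal E$ is at least $\theta\{1-d\beta Q-\delta\beta(1+Q)\}$. This bound also holds when $\widehat R\le k$, since it is then negative. Hence
$$
\mathrm{FDR}\ge\theta\bigl\{\mathbb P(\mathcal E)-\beta(d+\delta)\,\mathbb E[Q;\mathcal E]-\delta\beta\bigr\}.\tag{10}
$$
It remains to show that $\limsup\mathbb E[Q;\mathcal E]\le q$.

### B.4 Convergence of the slack process

List the non-core pooled points of site 1 in $J_1$, followed by the pooled points of site 2 in $J_2$. Within each block, follow the order of admission, breaking ties by value. Put last in each block the points of $I_*$ and the points in no candidate.

Give a real point the score $\alpha$, and a synthetic point at site $i$ the score $-(A_i+1)/\widetilde A_i$. Let $Z(j)$ be the sum of the first $j$ scores. Let $j(M)$ be the last list position lying in one of the first $M$ candidates other than $I_*$, and put $\rho=\mu/\alpha+cn\lambda$.

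On $\mathcal E$, the total score of any subinterval of $I_*$ is $O(\eta\sqrt n+n^{1/4}\log^2n)=o(\sqrt n)$. So on $\mathcal E$, uniformly up to the last admission at site 2,
$$
\alpha R(M)-W(M)=\alpha k+Z(j(M))+o(\sqrt n),\qquad\frac{\alpha R(M)}\mu=\frac{j(M)}\rho+o(1).\tag{11}
$$
The increments of $j(M)$ are $O(\sqrt n)$.

Let $\mathcal G$ be generated by the pooled samples and by the real counts of the two blocks and the two tails. The density $f_i$ is constant on $J_i$. Given $\mathcal G$, the labels in the two blocks are therefore independent uniform arrangements. The listing order is $\mathcal G$-measurable, so $Z$ has the same law as it would if each block were listed in increasing order.

In increasing order, let $X_i(u)$ and $\widetilde X_i(u)$ be the centered non-core real and synthetic counts of $(0,u]\subseteq J_i$. Linearizing the tail ratio shows that the total score of $(0,u]$ is, uniformly in $u$,
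$$
-d\beta n\pi u+\Bigl[\alpha X_i(u)-\frac{u(A_i-\mathbb EA_i)}{1-\lambda}\Bigr]-w\Bigl[\widetilde X_i(u)-\frac{u(\widetilde A_i-\mathbb E\widetilde A_i)}{1-\lambda}\Bigr]+o_P(\sqrt n).
$$
The two brackets are independent. By Donsker's theorem, after division by $\sqrt n$ they converge to centered Gaussian processes with respective covariances
$$
\alpha\pi(u\wedge v)+\frac{\pi uv}{1-\lambda}\qquad\text{and}\qquad c(u\wedge v)+\frac{c\,uv}{1-\lambda}.
$$

Set $u=\lambda s$ and divide the total score by $\sqrt{\kappa\mu}$. The limit has mean $-ds$ and covariance $\tau^2(s\wedge s')+ss'$, where $\tau^2=(\alpha+w)/\kappa\le\tau_0^2$. This is the law of $-ds+\tau B(s)+\xi_is$.

The interval $(0,\lambda s]$ holds $\rho s+o_P(n)$ listed points, uniformly in $s$. The two sites are independent, and $\alpha k=d\sqrt{\kappa\mu}+O(1)$. Concatenating the blocks gives
$$
\frac{\alpha k+Z(\lfloor\rho s\rfloor)}{\sqrt{\kappa\mu}}\ \Longrightarrow\ Y(s)
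$$
in the uniform topology on compact subsets of $[0,\frac54)$.

The event $\{\widehat s>y\}$ is the increasing union, as $\zeta\downarrow0$, of the open events $\{\sup_{[y+\zeta,\,5/4-\zeta]}Y>2\delta\}$. The points $j(M)/\rho$ have vanishing mesh, and $Y$ is continuous. So (11) and the portmanteau theorem yield
$$
\limsup_n\mathbb P(\alpha\widehat R/\mu\le y)\le\mathbb P(\widehat s\le y)\qquad\text{for every }y>0.\tag{12}
$$

### B.5 Uniform integrability and conclusion

Let $\alpha k/\mu\le y\le\frac1{10}$, and let $M_y$ be the first index with $j(M_y)\ge2y\rho$. On $\mathcal E$ this index exists and precedes all admissions at site 2. It satisfies $j(M_y)\le Cyn$, because $y$ is at least of order $n^{-1/2}$. In each candidate inside $J_1$, the real fraction of the non-core points is $(1+o(1))\mu/(\alpha\rho)$, so $\alpha R(M_y)/\mu>y$.

If $\alpha\widehat R/\mu\le y$, then $M_y$ fails the test defining $\widehat R$. By (11), this forces $Z(j(M_y))\le-\sqrt{\kappa\mu}$ for large $n$.

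Let $\mathcal E'\supseteq\mathcal E$ be the $\mathcal G$-measurable event on which $j(M_y)\le Cyn$ lies in the first block and the bounds of $\mathcal E$ hold for $J_1$ and the tail of site 1. On $\mathcal E'$ the scores in the first block are bounded. Their total is bounded in absolute value by $O(\sqrt n)$ plus a constant times the absolute deviations of four binomial counts. Their average $\bar z$ therefore satisfies $\mathbb E[\bar z^4;\mathcal E']=O(n^{-2})$.

Given $\mathcal G$, the variable $Z(j(M_y))$ is a sum of $j(M_y)$ draws without replacement from these scores. The mean of a continuous convex function of such a sum is at most its mean under sampling with replacement (Hoeffding, 1963, Theorem 4). The fourth central moment is thus $O(j(M_y)^2)$. It follows that $\mathbb E[Z(j(M_y))^4;\mathcal E']=O(y^4n^2+y^2n^2)$, and Markov's inequality gives
$$
\mathbb P(\mathcal E,\ \alpha\widehat R/\mu\le y)\le C'y^2 .
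$$

This bound justifies the reverse Fatou lemma. With (12),
$$
\limsup_n\mathbb E[Q;\mathcal E]=\limsup_n\int_{\alpha k/\mu}^\infty\mathbb P(\mathcal E,\ \alpha\widehat R/\mu\le y)\,\frac{dy}{y^2}\le\int_0^\infty\mathbb P(\widehat s\le y)\,\frac{dy}{y^2}=q.
$$
Substituting into (10) and using (8),
$$
\mathrm{FDR}/\alpha\ge1+\beta\{d-(d+\delta)q-\delta\}-o(\beta)\ge1+\delta\beta
$$
for large $n$. Since $\mu\le m$, we have $\beta\ge\sqrt{\kappa/m}$. ∎

## Appendix C. Proof of Proposition 9

Let $n_0=\lfloor\pi'n-\sqrt n\rfloor$ and $u=\pi'n/3$. Call a site *regular* if $A_i$ and $\widetilde A_i$ are within $n^{2/3}$ of their means. All sites are regular with probability tending to one. By (1), a regular site has
$$
L_i=\frac{(1+\pi')n}{6(1+A_i+\widetilde A_i)}=\tfrac13+o(1).
$$
It therefore has exactly one candidate, which contains all its non-nulls. Let $R_i$ and $W_i$ be the real count and the estimate for that candidate.

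*(a)* Given the tail counts, the candidate's null and synthetic counts are $\mathrm{Bin}(n_0-A_i,2L_i)$ and $\mathrm{Bin}(n-\widetilde A_i,2L_i)$. Conditionally on regularity, a second-order expansion in the tail counts gives
$$
\mathbb E[\alpha R_i-W_i]=n\,\phi(n_0/n)+O(1),\qquad\mathbb E(\alpha R_i-u)^2+\mathbb E(W_i-u)^2=O(n),\tag{13}
$$
where
$$
\phi(z)=\alpha(1-z)-\frac{(1-\alpha)(1+\pi')z}{3(1+z)}.
$$
We have $\phi(\pi')=0$ and $\phi'<0$, so the mean in (13) is positive and of order $\sqrt n$. The sites are independent. The total slack thus has mean of order $n^{3/2}=m^{3/4}$ and standard deviation $O(n)$.

The margin (4) is $O(n)$. So $\widehat M=M_{\max}$ with probability tending to one. In that case $p=1$ and every non-null is rejected.

*(b)* By (13) and Chebyshev's inequality, there is a constant $C$ such that, with probability tending to one, all sites are regular and
$$
\sum_i\bigl(|\alpha R_i-u|+|W_i-u|\bigr)\le Cn^{3/2}.\tag{14}
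$$
Fix $\zeta\in(0,1)$. Suppose that (14) holds and that the budgeted rule accepts a prefix with $K\ge\zeta n$ sites. Each of these sites then satisfies
$$
W_i\le b_{i,K}:=(\alpha_i/\alpha)(Ku+Cn^{3/2}),
$$
and the caps $b_{i,K}$ are functions of the pooled samples. Summing over the prefix,
$$
\sum(b_{i,K}-u)_+=\sum(b_{i,K}-u)+\sum(u-b_{i,K})_+\le Cn^{3/2}+\sum|W_i-u|\le2Cn^{3/2}.
$$
With $z=4C/\zeta$, at least $\zeta n/2$ sites of the prefix therefore have $b_{i,K}\le u+z\sqrt n$.

Call a site *typical* if the pooled counts of its tail and of its candidate are within $C_1\sqrt n$ of $n(1+\pi')/2$ and $n(1-\pi')+n(1+\pi')/3$, respectively. For a large constant $C_1$, at most $\zeta n/4$ sites are atypical, with probability tending to one. Let $\mathcal D_K$ be the set of typical sites in prefix $K$ with $b_{i,K}\le u+z\sqrt n$. This set is determined by the pooled samples. Outside an event of vanishing probability, acceptance of any $K\ge\zeta n$ requires
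$$
|\mathcal D_K|\ge\zeta n/4\qquad\text{and}\qquad W_i\le u+z\sqrt n\ \text{ for all }i\in\mathcal D_K.\tag{15}
$$

Given the pooled samples, the sites' labelings are independent. At a typical site, the real null counts of the candidate, the tail and the remainder are multivariate hypergeometric, with cell proportions tending to $\frac13,\frac12,\frac16$. By the central limit theorem and the delta method, $(W_i-u)/\sqrt n$ is asymptotically normal with bounded mean and a fixed positive variance, uniformly over typical pooled samples. It therefore exceeds $z$ with conditional probability at least some $p_0>0$.

A union bound over $K$ shows that (15) holds for some $K$ with probability at most $n(1-p_0)^{\zeta n/4}\to0$. All sites hold equally many non-nulls, so the power is at most $\zeta+o(1)$. Let $\zeta\downarrow0$. The argument used only that the order of the sites is masked, so it also covers masked dropping of sites. ∎
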